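# Exponential quantum speedup for market equilibrium computation after a local shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known quantum speedup for market equilibrium computation is polynomial. In this work, we show that recomputing the equilibrium of a large sparse Fisher market after a local shock admits an exponential one. When the buyers have CES utilities with elasticities of substitution between $\sigma$ and a constant, our quantum algorithm estimates any new equilibrium price to error $\varepsilon$ in time polynomial in $1/\sigma$, $1/\varepsilon$ and the logarithm of the market size. The shock need not be small. The problem is BQP-complete, and its classical query complexity is $(1/\varepsilon)^{\Theta(1/\sqrt\sigma)}$. We also determine the effect of linear utilities. Purely linear markets are classically easy, while markets that mix linear buyers with complements have query complexity $(1/\varepsilon)^{\Theta(1/\sqrt\sigma)}$ for quantum algorithms as well.

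## 1 Introduction

Prices are in *competitive equilibrium* when every buyer can purchase a favorite affordable bundle and every good is exactly sold out [1]. In a *Fisher market*, $n$ buyers spend fixed budgets on $m$ divisible goods. For homogeneous utilities, the equilibrium solves the Eisenberg-Gale (EG) convex program [2], and it can be approached by iterative methods such as proportional response [3] and *tâtonnement*, which adjusts each price according to excess demand [4, 5]. Each iteration of these methods reads the whole market.

Huang and Rebentrost [6] gave a sublinear quantum algorithm for linear Fisher markets, with runtime $\tilde{\mathcal O}(\sqrt{mn\max(m,n)}/\varepsilon^2)$. Like the quantum linear system solver [7], it returns query and sample access to its solution. They asked whether larger speedups exist and whether such algorithms can be dequantized. Since the linear system solver achieves an exponential speedup in this output model, it is natural to ask whether a market can do the same.

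We study this question for markets that have left equilibrium because a few budgets, supplies or preferences have changed. The old prices still clear almost every good, but the adjustment can reach exponentially many goods. Such propagation is known to be strongly nonlinear when goods are complements [8]. Complementarity is measured by a buyer's *elasticity of substitution* $\sigma_i$, which is $0$ for Leontief, $1$ for Cobb-Douglas and $\infty$ for linear utilities.

In this work, we determine the complexity of estimating the new equilibrium prices in terms of a lower bound $\sigma$ on the elasticities. A parameter $K$ bounds the degrees, the number of shocked goods, the spread of supplies and the finite elasticities. We prove the following.

1. Without linear buyers, a quantum algorithm runs in time $\mathrm{poly}(K,1/\sigma,1/\varepsilon,\log mn)$ (Theorem 6).
2. Deciding whether a given price rises or falls is BQP-complete (Theorem 11). For every fixed $k$, there are markets on which the quantum runtime is $\mathrm{polylog}\,m$ and classical algorithms need $\tilde\Omega(m^{1-1/k})$ queries (Theorem 12).
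3. A classical algorithm runs in time $(K/\sigma\varepsilon)^{\mathcal O(1/\sqrt\sigma)}$, even with linear buyers (Theorem 7). Its exponent is optimal up to a constant factor. When linear buyers are allowed, it is optimal among quantum algorithms too (Theorem 12).

| Buyers | Classical | Quantum |
|---|---|---|
| Linear, or CES with $\sigma_i\in[1/2,K]$ | $\mathrm{poly}(1/\varepsilon)$ | $\mathrm{poly}(1/\varepsilon)$ |
| CES with $\sigma_i\in[\sigma,K]$ | $(1/\varepsilon)^{\Theta(1/\sqrt\sigma)}$ | $\mathrm{poly}(1/\sigma,1/\varepsilon)$ |
| Linear, or CES with $\sigma_i\in[\sigma,K]$ | $(1/\varepsilon)^{\Theta(1/\sqrt\sigma)}$ | $(1/\varepsilon)^{\Theta(1/\sqrt\sigma)}$ |

**Table 1:** *Main results.* Worst-case number of queries to estimate one exact equilibrium price to additive error $\varepsilon$, for $K=10$, small $\sigma$ and $\varepsilon\le\sigma^4$.

To our knowledge, this is the first exponential quantum speedup for market equilibrium. The closest earlier results concern linear algebra. Matrix inversion is BQP-complete [7], Andoni, Krauthgamer and Pogrow [9] separated diagonally dominant from positive definite systems for local algorithms, and Montanaro and Shao [10] proved exponential separations for entries of matrix functions. Our lower bounds follow [10] in combining a clock construction with Forrelation.

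The equilibrium conditions, however, are nonlinear. Standard quantum approaches to nonlinear iterations have a cost exponential in the number of steps [11, 12], restrict the strength of the nonlinearity [13, 14], or rely on noise [15]. We instead use the fact that only a few prices can move far. The algorithm finds these prices by measurement and handles their nonlinearity classically. As in [6], we analyze a faulty version of a classical dynamics and store a short record from which its iterates can be regenerated.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for the all-ones vector, $x_A$ for the restriction of $x$ to a set $A$, and $x_+$ for its positive part. Logarithms of vectors are entrywise. Throughout, $\varepsilon\in(0,1)$. Arithmetic operations, powers and logarithms have unit cost unless stated otherwise.

**Quantum computation.** We say that a circuit $V$ *encodes* a vector $y$ with error $\xi$ if $\|(\langle\bar0|\otimes I)V|\bar0\rangle-y\|\le\xi$, where the first register consists of ancillas. The Hadamard test then estimates an entry of $y$ to error $2\xi$ with $\mathcal O(\xi^{-2})$ uses of $V$. We need the following consequence of [16], proved in Appendix A.

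**Lemma 1.** *Let $T,\Delta\ge2$ and $t\le T$. Let $J\in\mathbb R^{m\times m}$ satisfy $\|J\|\le1$ and have at most $\Delta$ nonzero entries in each row and column, whose positions and values can be queried. Let $r^{(0)},\dots,r^{(t-1)}$ be explicit vectors of norm at most $4T$, with $Z$ nonzero entries in total. Then*
$$\frac1{8T^2}\sum_{k<t}J^{t-1-k}r^{(k)}$$
*can be encoded with error $\xi$ using $\mathrm{poly}(\Delta,T,\log\frac1\xi)$ queries and $\mathrm{poly}(\Delta,T,Z,\log\frac m\xi)$ gates.*

**Fisher market equilibrium.** We are given positive reference prices, and we choose units of goods so that these prices equal $\mathbf 1$. Good $j$ has supply $s_j$. Buyer $i$ is interested in a set $\Gamma(i)$ of goods and has *reference bids* $b_{ij}$, which are an optimal way to spend the budget $B_i=\sum_jb_{ij}>0$ at prices $\mathbf 1$. Let $\theta_{ij}=b_{ij}/B_i$. We describe utilities by the cost $c_i(p)$ of one unit of utility, normalized so that $c_i(\mathbf 1)=1$.

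- A buyer with *constant elasticity of substitution* (CES) $\sigma_i$ has cost function and spending shares
$$c_i(p)=\Big(\sum_j\theta_{ij}p_j^{1-\sigma_i}\Big)^{1/(1-\sigma_i)},\qquad \theta_{ij}(p)=\theta_{ij}\Big(\frac{p_j}{c_i(p)}\Big)^{1-\sigma_i}.$$
For $\sigma_i=1$, the cost is $\prod_jp_j^{\theta_{ij}}$.
- A *linear* buyer has values $v_{ij}\in(0,1]$ for $j\in\Gamma(i)$, with $v_{ij}=1$ whenever $b_{ij}>0$. The cost is $c_i(p)=\min_jp_j/v_{ij}$, and the buyer spends only on goods attaining the minimum.

An equilibrium consists of prices $p^*$ and optimal bids $b^*_{ij}=B_i\theta^*_{ij}$ with $\sum_ib^*_{ij}=s_jp_j^*$ for all $j$. It exists by [2], and its prices are positive when every good has an interested buyer. Let $x^*=p^*-\mathbf 1$. Let $d_j=\sum_ib_{ij}$ be the reference demand and $z=d-s$ the reference excess demand.

**Definition 1** (Market with a local shock). Let $K\ge2$ be an integer and $\sigma\in(0,1/2]$. A *$(K,\sigma)$-market* satisfies the following.

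1. Each buyer has at most $K$ goods, and each good has at most $K$ buyers.
2. For all $j$, we have $s_j,d_j\in[1/K,K]$.
3. Each buyer is linear or has $\sigma\le\sigma_i\le K$.
4. The vector $z$ vanishes outside an explicitly given set $S$ of at most $K$ goods.

The market is *smooth* if it has no linear buyers. A query to a buyer returns that buyer's goods, reference bids, and elasticity or values. A query to a good returns its supply and its buyers. Quantum algorithms may query in superposition.

The last condition covers local changes to supplies, budgets and preferences alike. It does not make the price changes small. For example, if one buyer splits a budget evenly between two goods, doubling one supply changes the price ratio to $2^{-1/\sigma_i}$.

**Tâtonnement dynamics.** Up to a constant, the dual of the EG program minimizes
$$\Phi(p)=\sum_js_jp_j-\sum_iB_i\log c_i(p).$$
In a smooth market, $\nabla\Phi$ is supply minus demand, so tâtonnement is gradient descent on $\Phi$ [4]. We fix
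$$\mu=\frac{\sigma}{2K^5},\qquad D=\frac{K^2}{\mu},\qquad \tau=\frac{\mu\varepsilon^2}{20KD^2},\qquad L=\frac{K^4}{\tau^2},\qquad \mathcal X=[\tau,K^4]^m .$$
Let $N(j)$ be the set of goods that share a buyer with $j$, including $j$. This relation is symmetric, and $|N(j)|\le K^2$. The next two lemmas are proved in Appendix B.

**Lemma 2** (Quadratic growth). *In every $(K,\sigma)$-market:*

*(a) $p^*\in(0,K^4]^m$, and $\Phi(p)-\Phi(p^*)\ge\mu\|p-p^*\|^2$ for all $p\in(0,K^4]^m$.*

*(b) $\|x^*\|\le\|z\|/\mu\le D$ and $\Phi(\mathbf 1)-\Phi(p^*)\le\mu D^2$.*

*(c) The projection $\bar p$ of $p^*$ onto $\mathcal X$ satisfies $\|\bar p-\mathbf 1\|\le D$ and $\Phi(\bar p)\le\Phi(p^*)+\mu\varepsilon^2/5$.*

**Lemma 3** (Smoothness). *In a smooth $(K,\sigma)$-market, $0\preceq\nabla^2\Phi\preceq LI$ on $\mathcal X$. The matrix $H=\nabla^2\Phi(\mathbf 1)$ satisfies*
$$x^\top Hx=\sum_i\Big[\sigma_i\sum_jb_{ij}x_j^2+\frac{1-\sigma_i}{B_i}\Big(\sum_jb_{ij}x_j\Big)^2\Big].\tag{1}$$
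*For some $M\ge1$ with $M=\mathcal O(K^7)$, whenever $\|x_{N(j)}\|\le1/2$,*
$$|\partial_j\Phi(\mathbf 1+x)+z_j-(Hx)_j|\le M\|x_{N(j)}\|^2.\tag{2}$$

We also use the standard guarantee for proximal gradient descent.

**Lemma 4** (Lemma 2.3 and the proof of Theorem 3.1 in [17]). *Let $h$ be convex with an $L'$-Lipschitz gradient on $\mathcal X$. Let $\lambda\ge0$, $F(p)=h(p)+\lambda\|p-\mathbf 1\|_1$, $p^{(0)}=\mathbf 1$ and*
$$p^{(t+1)}=\arg\min_{p\in\mathcal X}\Big\{\langle\nabla h(p^{(t)}),p\rangle+\tfrac{L'}2\|p-p^{(t)}\|^2+\lambda\|p-\mathbf 1\|_1\Big\}.$$
*Then $F(p^{(t)})$ is nonincreasing, and $F(p^{(T)})\le F(u)+L'\|u-\mathbf 1\|^2/(2T)$ for every $u\in\mathcal X$.*

## 3 Faulty tâtonnement dynamics

In this section and the next, the market is smooth. Let $\Pi$ be the projection onto $\mathcal X-\mathbf 1$. In terms of price changes, the tâtonnement step, its linear part and its remainder are
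$$G(x)=\Pi\big(\Pi x-\nabla\Phi(\mathbf 1+\Pi x)/L\big),\qquad J=I-H/L,\qquad R(x)=G(x)-Jx.$$
The faulty dynamics applies $J$ everywhere, but applies $R$ only at the shock and near prices that have moved noticeably. Set
$$T=\Big\lceil\frac{LD^2}{\mu\varepsilon^2}\Big\rceil,\qquad \eta=\frac{\varepsilon}{4MK^2T^2}.$$

**Definition 2** (Faulty tâtonnement update). Given $\hat x^{(t)}$, let $A_t$ be any set containing all $k$ with $|\hat x^{(t)}_k|>\eta$, and let $W_t=S\cup\bigcup_{k\in A_t}N(k)$. Let $r^{(t)}$ be any vector supported on $W_t$ with
$$\big\|\big(r^{(t)}-R(\hat x^{(t)})\big)_{W_t}\big\|\le\frac{\varepsilon}{2T}.$$
The update is $\hat x^{(t+1)}=J\hat x^{(t)}+r^{(t)}$.

**Theorem 5** (Convergence of the faulty dynamics). *Every sequence of at most $T$ faulty updates from $\hat x^{(0)}=0$ satisfies $\|\hat x^{(t)}\|\le2T$ and $\|r^{(t)}\|\le4T$ throughout. After $T$ updates, $\|\hat x^{(T)}-x^*\|\le2\varepsilon$.*

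The idea is that $R$ is locally quadratic, so the discarded part has norm $\mathcal O(MK^2\eta\|\hat x^{(t)}\|)$, however many goods it involves. These errors only add up, since $G$ is nonexpansive. The proof is in Appendix C.

## 4 Quantum algorithm

The iterates can have exponentially many nonzero entries. They are nevertheless determined by the sparse corrections:
$$\hat x^{(t)}=\sum_{k<t}J^{t-1-k}r^{(k)}.\tag{3}$$
We keep the corrections in classical memory. Preparing an iterate then never repeats the measurements of earlier iterations, which avoids a cost exponential in $T$.

> **Algorithm 1:** Quantum algorithm for the faulty tâtonnement dynamics
>
> **Input:** Quantum query access to a smooth $(K,\sigma)$-market, the set $S$, and the error $\varepsilon$.
>
> For $t=0,\dots,T-1$:
>
> 1. Build a circuit encoding $\hat x^{(t)}/(8T^2)$ by (3) and Lemma 1.
> 2. Measure its output $\mathcal O(T^4\eta^{-2}\log(T/\eta))$ times. Let $A_t$ be the set of goods observed with ancillas $\bar0$, and compute $W_t$.
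> 3. For each $k\in\bigcup_{j\in W_t}N(j)$, estimate $\hat x^{(t)}_k$ to error $\varepsilon/(8TK\sqrt{|W_t|})$ by Hadamard tests.
> 4. For each $j\in W_t$, evaluate $R_j$ on these estimates and store the result as $r_j^{(t)}$.
>
> **Return** $r^{(0)},\dots,r^{(T-1)}$.

**Theorem 6** (Quantum algorithm). *On a smooth $(K,\sigma)$-market, Algorithm 1 makes $\mathrm{poly}(K,1/\sigma,1/\varepsilon)$ queries and runs in time $\mathrm{poly}(K,1/\sigma,1/\varepsilon,\log mn)$. With probability at least $9/10$, its output defines through (3) a vector with $\|\hat x^{(T)}-x^*\|\le2\varepsilon$. Within the same bounds, this output provides:*

- *query access: an estimate of any $p_j^*$ to error $3\varepsilon$;*
- *sample access: if $\|x^*\|\ge4\sqrt\varepsilon$, a state within distance $\mathcal O(\sqrt\varepsilon)$ of $\sum_jx_j^*|j\rangle/\|x^*\|$.*

*Proof.* By Lemma 3, $J$ is symmetric and $\|J\|\le1$. Its $j$-th row is supported on $N(j)$ and can be computed with $\mathcal O(K)$ queries. Suppose that the first $t$ updates satisfy Definition 2. Theorem 5 then gives the norm bounds required by Lemma 1.

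At most $4T^2/\eta^2$ coordinates of $\hat x^{(t)}$ exceed $\eta$ in absolute value. With encoding error at most $\eta/(16T^2)$, each appears in a given measurement with probability at least $(\eta/16T^2)^2$. Step 2 therefore finds all of them, except with probability $1/(20T)$.

By repetition, all estimates in step 3 are accurate except with probability $1/(20T)$. The function $R_j$ depends only on $x_{N(j)}$ and is $2$-Lipschitz, since $G$ and $J$ are nonexpansive. Each $r^{(t)}_j$ thus has error at most $\varepsilon/(4T\sqrt{|W_t|})$. The update satisfies Definition 2, with half of its error allowance left for rounding. A union bound and Theorem 5 prove correctness.

The quantities $T$, $1/\eta$, $|W_t|$ and all inverse accuracies are bounded by fixed polynomials in $K$, $1/\sigma$ and $1/\varepsilon$. This proves the cost bounds.

Finally, encode $\hat x^{(T)}/(8T^2)$. Hadamard tests give query access. If $\|x^*\|\ge4\sqrt\varepsilon$, then $\|\hat x^{(T)}\|\ge2\sqrt\varepsilon$, so the ancillas are $\bar0$ with probability $\Omega(\varepsilon/T^4)$. The two normalized vectors differ by at most $4\varepsilon/\|x^*\|\le\sqrt\varepsilon$, which gives sample access. ∎

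## 5 Classical algorithm

We next show how far the problem can be dequantized. Linear buyers are now allowed.

**Theorem 7** (Classical algorithm). *For every $(K,\sigma)$-market, a deterministic algorithm finds $u$ with $\|u-p^*\|\le\varepsilon$ using $(K/\sigma\varepsilon)^{\mathcal O(1/\sqrt\sigma)}$ queries and operations. It outputs the list of entries of $u$ that differ from $1$.*

Taking $\sigma=1/2$ gives a polynomial bound for linear utilities and for CES substitutes. The theorem rests on the following bound on how widely a shock spreads.

**Lemma 8** (Concentration of the price response). *For every $(K,\sigma)$-market and $\xi\in(0,1)$, there is a vector $w$ with $\|x^*-w\|\le\xi$ and $\|w\|_1\le(K/\sigma\xi)^{\mathcal O(1/\sqrt\sigma)}$.*

Buyers with substitutes move money toward goods that have become relatively cheap. They act as a graph Laplacian, which cannot enlarge the $\ell_1$ norm of the response. We handle the remaining buyers by Chebyshev approximation, as in decay estimates for inverse matrices [18]. The algorithm itself is tâtonnement with an $\ell_1$ penalty, a way of enforcing locality used in [19], combined with Nesterov smoothing [20] of the linear buyers. Both proofs are in Appendix D.

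## 6 Lower bounds

In this section, $T$ counts the layers of a circuit. A *layer* is an orthogonal matrix $U_t$ that applies Hadamard gates to two qubits and then a signed permutation of the basis states. Each row and column has four nonzero entries, all equal to $\pm1/2$.

Consider a circuit of Hadamard gates and signed permutations that starts with a Hadamard gate and contains an even number $T$ of them. It can be written as $T$ layers: pair each Hadamard gate with one on a fixed extra qubit, which returns to $|0\rangle$ after every second layer.

**Definition 3** (Circuit market). The goods are the triples $(t,a,\varsigma)$, where $0\le t\le T$, $a$ is a basis state and $\varsigma=\pm$. For each such triple with $t\ge1$, there is a CES buyer with elasticity $\sigma$ and reference bids

- $3$ on $(t,a,\varsigma)$;
- $3/2$ on $(t-1,a',-\varsigma\,\mathrm{sgn}\,U_t(a,a'))$, for each $a'$ with $U_t(a,a')\ne0$.

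The supplies are $s=d-z$, where $z_{(0,\bar0,\pm)}=\pm\delta$ and $z$ vanishes elsewhere. The *output good* is $o=(T,\bar0,+)$, and the *value* is $\alpha=\langle\bar0|U_T\cdots U_1|\bar0\rangle$.

To *rectify* the market at a layer $0<t_0<T$, add for each $a$ a linear buyer with budget $\beta$ who values both goods $(t_0,a,\pm)$ at $1$. This buyer's reference bid is entirely on $(t_0,a,-)$, whose supply is increased by $\beta$. The value of the rectified market is
$$\alpha=\langle\bar0|U_T\cdots U_{t_0+1}\big(U_{t_0}\cdots U_1|\bar0\rangle\big)_+ .$$

Representing a signed variable by two copies is Gremban's device [21]. For $\delta,\beta\le1$, both constructions are $(10,\sigma)$-markets with two shocked goods. Appendix E proves that they compute their values.

**Lemma 9** (Prices simulate circuits). *Let $\sigma\le1/36$ and $\zeta\in(0,1)$. There are numbers $\delta=\Theta(\zeta\sigma^3e^{-7T\sqrt\sigma})$, $\beta=\Theta(\delta/\sigma)$ and $g\ge e^{-7T\sqrt\sigma}$, independent of the gates, such that in either market*
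$$|p_o^*-1-\delta g\alpha|\le\zeta\delta g .$$
*In particular, for an absolute constant $c>0$, an estimate of $p^*_o$ to error $c\zeta^2\sigma^3e^{-14T\sqrt\sigma}$ determines $\alpha$ to error $2\zeta$.*

We combine this lemma with two known lower bounds. Let $\mathsf H$ be the Hadamard transform on $q$ qubits.

**Theorem 10** (Forrelation [22] and collision [23, 24]).

*(a) Fix $k\ge2$. Let $Z_1,\dots,Z_k$ be diagonal sign matrices given by queries to their entries, and let $\alpha=\langle\bar0|\mathsf HZ_1\mathsf H\cdots Z_k\mathsf H|\bar0\rangle$. Distinguishing $\alpha\ge2^{-5k}$ from $|\alpha|\le2^{-5k-1}$ with probability $2/3$ takes $\Omega((2^q/q)^{1-1/k})$ randomized queries.*

*(b) Deciding with probability $2/3$ whether $f:\{0,1\}^q\to\{0,1\}^q$ is a bijection or two-to-one takes $\Omega(2^{q/3})$ quantum queries.*

**Theorem 11** (BQP-completeness). *The following promise problem is BQP-complete. The input consists of a Boolean circuit answering queries to a smooth $(K,\sigma)$-market with rational data, the set $S$, a good $j$, and $K,1/\sigma,1/\varepsilon$ in unary. The task is to decide whether $p_j^*\ge1+\varepsilon$ or $p_j^*\le1-\varepsilon$. Hardness holds with $K=10$, $|S|=2$ and equal elasticities.*

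*Proof.* Membership follows from Theorem 6. The algorithm tolerates inverse-polynomial rounding errors and evaluates demand only on $\mathcal X$, so polynomially many bits suffice.

For hardness, let $V$ be a circuit of Hadamard, Toffoli and NOT gates, which are universal [25]. Let $Z$ be the Pauli $Z$ gate on its output qubit. Then $\alpha=\langle\bar0|V^\dagger ZV|\bar0\rangle$ is at most $-1/3$ on accepted inputs and at least $1/3$ on rejected ones. Prepending pairs of Hadamard gates gives $T\ge6$ layers. Apply Lemma 9 with $\sigma=T^{-2}$ and $\zeta=1/6$. The change $p_o^*-1$ has the sign of $\alpha$ and magnitude $\Omega(T^{-6})$. Queries to the market are computable in polynomial time. ∎

**Theorem 12** (Query lower bounds). *Consider estimating one equilibrium price of a $(10,\sigma)$-market to error $\varepsilon$, with probability $2/3$. There is an absolute constant $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and $\varepsilon\le\sigma^4$:*

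*(a) randomized algorithms need $(1/\varepsilon)^{\Omega(1/\sqrt\sigma)}$ queries on smooth markets;*

*(b) quantum algorithms need $(1/\varepsilon)^{\Omega(1/\sqrt\sigma)}$ queries when linear buyers are allowed.*

*Moreover, for every fixed $k\ge2$, randomized algorithms need $\tilde\Omega(m^{1-1/k})$ queries on a family of smooth markets with $n=\Theta(m)$, $1/\sigma=\mathcal O(\log^2m)$ and $1/\varepsilon=\mathcal O(\log^6m)$.*

*Proof.* For even $q$, the circuit of Theorem 10(a) has $T=(k+1)q$ layers. A query to its market depends on $\mathcal O(1)$ entries of the $Z_i$. With $\zeta=2^{-5k-4}$, the estimate of Lemma 9 solves Forrelation. Taking $\sigma=T^{-2}$ proves the last statement, since $m=2^{q+2}(T+1)$ and $n=2^{q+2}T$.

For (a), take $k=2$, so that $T\le4q$. If $\sigma_0$ is small enough, then $c\zeta^2\sigma^3\ge c\zeta^2\varepsilon^{3/4}\ge\varepsilon^{7/8}$. Error $\varepsilon$ therefore suffices in Lemma 9 whenever
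$$q\le\frac{\ln(1/\varepsilon)}{448\sqrt\sigma}.$$
The largest even such $q$ gives a lower bound of $2^{\Omega(q)}=(1/\varepsilon)^{\Omega(1/\sqrt\sigma)}$.

For (b), use two $q$-qubit registers and put $N=2^q$. Apply $\mathsf H$ to the first register, then $|a,b\rangle\mapsto|a,b\oplus f(a)\rangle$, then $\mathsf H$ to the first register again. After these $t_0=2q$ layers, the state is
$$\psi(y,b)=\frac1N\sum_{a:f(a)=b}(-1)^{a\cdot y}.$$
Its entries sum to $1$. If $f$ is a bijection, then $\|\psi\|_1=N$. If $f$ is two-to-one, each of its $N/2$ images contributes $N/2$ entries of magnitude $2/N$, so $\|\psi\|_1=N/2$.

Rectify at $t_0$ and apply $\mathsf H$ to both registers, so that $T=4q$. The value is
$$\alpha=\frac{\|\psi_+\|_1}{N}=\frac{\|\psi\|_1+1}{2N},$$
which differs by $1/4$ between the two cases. A quantum query to the market costs $\mathcal O(1)$ queries to $f$. The choices of $\zeta$ and $q$ from (a), together with Theorem 10(b), finish the proof. ∎

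## 7 Discussion

**Source of the speedup.** Complements let a price increase lower other prices. Contributions along different paths can then cancel, as amplitudes do. A finite elasticity makes demand almost linear in small price changes, so a quantum computer can follow this interference. An indifferent linear buyer responds nonlinearly to arbitrarily small changes, and Theorem 12(b) shows that a quantum computer cannot in general follow that response efficiently.

**Assumptions.** Our setting differs from that of [6], which solves dense markets without a warm start. We make no claim about that problem. Knowledge of $S$ is necessary for the full guarantee of Theorem 6. In a market of single-good buyers, locating one unlisted shock is unstructured search and takes $\Omega(\sqrt m)$ quantum queries [26].

**Practicality.** The polynomial in Theorem 6 has high degree, and we have not optimized it. The hard markets are artificial, so our results concern the worst case. Determining the optimal polynomial remains open, as does the case of exchange economies, where budgets depend on prices.

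## References

1. K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 1954.
2. E. Eisenberg. Aggregation of utility functions. *Management Science*, 1961.
3. L. Zhang. Proportional response dynamics in the Fisher market. *Theoretical Computer Science*, 2011.
4. Y. K. Cheung, R. Cole and N. Devanur. Tatonnement beyond gross substitutes? Gradient descent to the rescue. *STOC*, 2013.
5. H. Chen, C. Jiang and A. M.-C. So. Accelerated price adjustment for Fisher markets with exact recovery of competitive equilibrium. arXiv:2510.07759.
6. P.-W. Huang and P. Rebentrost. Quantum algorithm for large-scale market equilibrium computation. *NeurIPS*, 2024.
7. A. Harrow, A. Hassidim and S. Lloyd. Quantum algorithm for linear systems of equations. *Physical Review Letters*, 2009.
8. D. Baqaee and E. Farhi. The macroeconomic impact of microeconomic shocks: beyond Hulten's theorem. *Econometrica*, 2019.
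9. A. Andoni, R. Krauthgamer and Y. Pogrow. On solving linear systems in sublinear time. *ITCS*, 2019.
10. A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. *STOC*, 2024.
11. S. Leyton and T. Osborne. A quantum algorithm to solve nonlinear differential equations. arXiv:0812.4423.
12. P. Rebentrost, M. Schuld, L. Wossnig, F. Petruccione and S. Lloyd. Quantum gradient descent and Newton's method for constrained polynomial optimization. arXiv:1612.01789.
13. J.-P. Liu, H. Kolden, H. Krovi, N. Loureiro, K. Trivisa and A. Childs. Efficient quantum algorithm for dissipative nonlinear differential equations. *PNAS*, 2021.
14. H.-C. Wu and X. Li. Sparse Carleman embeddings for nonlinear discrete dynamical systems. arXiv:2610.35824.
15. S. Bravyi, R. Manson-Sawko, M. Zayats and S. Zhuk. Quantum simulation of a noisy classical nonlinear dynamics. arXiv:2507.06198.
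16. A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019. Numbering follows arXiv:1806.01838.
17. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.
18. S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 1984.
19. K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng and M. Mahoney. Variational perspective on local graph clustering. *Mathematical Programming*, 2019.
20. Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.
21. K. Gremban. *Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems*. PhD thesis, Carnegie Mellon University, 1996.
22. N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021. Corollary 1.4 of arXiv:2008.07003.
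23. S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM*, 2004.
24. S. Kutin. Quantum lower bound for the collision problem with small range. *Theory of Computing*, 2005.
25. D. Aharonov. A simple proof that Toffoli and Hadamard are quantum universal. arXiv:quant-ph/0301040.
26. C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 1997.

## A Quantum subroutines

*Proof of Lemma 1.* Sparse access gives a block encoding of $J/\Delta$, that is, a unitary with this matrix as its top left block [16, Lemma 48]. We then use uniform singular value amplification [16, Theorem 30]. For $\gamma>1$ and $\delta,\xi'\in(0,1/2)$, it multiplies a block-encoded matrix of norm at most $(1-\delta)/\gamma$ by $\gamma$, up to error $\xi'$, with $\mathcal O(\frac\gamma\delta\log\frac\gamma{\xi'})$ uses of the encoding.

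Take $\delta=1/(2T)$, $\kappa=1-\delta$ and $\gamma=\kappa\Delta$. This gives a block encoding of $\kappa J$. Products with fresh ancillas give its powers up to $T$, with error at most $T\xi'$.

Each nonzero $r^{(k)}$ can be prepared as a normalized state with $\mathrm{poly}(Z,\log\frac m\xi)$ gates. Write
$$\sum_kJ^{t-1-k}r^{(k)}=\sum_k\frac{\|r^{(k)}\|}{\kappa^{t-1-k}}\,(\kappa J)^{t-1-k}\frac{r^{(k)}}{\|r^{(k)}\|}.$$
Since $\kappa^T\ge1/2$, the coefficients sum to at most $8T^2$. Pad with a zero vector to make the sum exactly $8T^2$, and take the linear combination of the encodings [16, Lemma 52]. Choosing $\xi'=\xi/(2T)$ completes the proof. ∎

## B Properties of the dual EG program

*Proof of Lemma 2.* We have $B_i\le\sum_{j\in\Gamma(i)}d_j\le K^2$. The buyers of any good thus hold at most $K^3$ in total, which gives $p_j^*\le K^4$.

(a) Let $\rho_j=p_j/p_j^*$. For a CES buyer, $c_i(p)/c_i(p^*)$ is the power mean of $\rho$ with weights $\theta_i^*$ and exponent $1-\sigma_i\le1-\sigma$. For a linear buyer, it is at most the minimum of $\rho$ on the support of $\theta^*_i$. In both cases, the power mean inequality gives
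$$\log\frac{c_i(p)}{c_i(p^*)}\le\frac1{1-\sigma}\log\sum_j\theta_{ij}^*\rho_j^{1-\sigma}\le\sum_j\theta^*_{ij}\frac{\rho_j^{1-\sigma}-1}{1-\sigma}.$$
Multiplying by $B_i$, summing, and using market clearing yields
$$\Phi(p)-\Phi(p^*)\ge\sum_js_jp_j^*\,\omega(\rho_j),\qquad \omega(\rho)=\rho-1-\frac{\rho^{1-\sigma}-1}{1-\sigma}.$$
Here $\omega(1)=\omega'(1)=0$ and $\omega''(\rho)=\sigma\rho^{-1-\sigma}$. For $\rho\le1$, this gives $\omega(\rho)\ge\sigma(\rho-1)^2/2$. For $\rho\ge1$, it gives $\omega(\rho)\ge\sigma(\rho-1-\log\rho)\ge\sigma(\rho-1)^2/(2\rho)$. Hence
$$s_jp_j^*\,\omega(\rho_j)\ge\frac{\sigma s_j(p_j-p_j^*)^2}{2\max(p_j,p_j^*)}\ge\mu(p_j-p_j^*)^2 .$$

(b) Every buyer has $c_i(p)\le\sum_j\theta_{ij}p_j$, so $\log c_i(p)\le\sum_j\theta_{ij}(p_j-1)$. Together with (a), this gives
$$\mu\|x^*\|^2\le\Phi(\mathbf 1)-\Phi(p^*)\le\langle z,x^*\rangle .$$
Both claims follow from $\|z\|\le K^2=\mu D$.

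(c) Projection onto $\mathcal X$ does not increase the distance to $\mathbf 1$. By (b), at most $4D^2$ prices lie below $\tau\le1/2$. Raising them to $\tau$ does not decrease any $c_i$, and it increases $\sum_js_jp_j$ by at most $4D^2K\tau=\mu\varepsilon^2/5$. ∎

*Proof of Lemma 3.* We have $\partial_j\log c_i=\theta_{ij}(p)/p_j$ and
$$\partial_k\theta_{ij}(p)=(1-\sigma_i)\,\theta_{ij}(p)\big(\mathbb 1_{j=k}-\theta_{ik}(p)\big)/p_k.\tag{4}$$
It follows that
$$\partial_j\partial_k\Phi(p)=\sum_iB_i\,\frac{\sigma_i\theta_{ij}(p)\mathbb 1_{j=k}+(1-\sigma_i)\theta_{ij}(p)\theta_{ik}(p)}{p_jp_k}.\tag{5}$$
At $p=\mathbf 1$, this is (1).

For a direction $h$, let $u_j=h_j/p_j$. Buyer $i$ contributes $B_i(\sigma_i\operatorname{Var}u+(\mathbb Eu)^2)$ to the quadratic form, with moments taken under $\theta_i(p)$. This lies between $0$ and $KB_i\,\mathbb Eu^2$. Summing over buyers gives $0\preceq\nabla^2\Phi\preceq K^4\tau^{-2}I$ on $\mathcal X$.

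The function $\partial_j\Phi$ depends only on the prices in $N(j)$ and equals $-z_j$ at $\mathbf 1$. When these prices are at least $1/2$, (4) and (5) bound its second partial derivatives by $\mathcal O(K^5)$. Taylor's theorem and $|N(j)|\le K^2$ give (2). ∎

## C Convergence guarantees for the faulty tâtonnement dynamics

*Proof of Theorem 5.* Let $x^{(0)}=0$ and $x^{(t+1)}=G(x^{(t)})$ be the exact iterates. Lemma 4 with $\lambda=0$ and $u=\bar p$, together with Lemma 2(c), gives
$$\Phi(\mathbf 1+x^{(T)})-\Phi(p^*)\le\frac{\mu\varepsilon^2}5+\frac{LD^2}{2T}\le\mu\varepsilon^2 .$$
Thus $\|x^{(T)}-x^*\|\le\varepsilon$ by Lemma 2(a).

By Lemma 3, the gradient step is nonexpansive on $\mathcal X$, so $G$ is nonexpansive on $\mathbb R^m$. Consequently $\|x^{(t+1)}-x^{(t)}\|\le\|G(0)\|\le\|z\|/L\le1$, and $\|x^{(t)}\|\le t$.

Suppose that $j\notin S$ and $\|x_{N(j)}\|\le1/2$. The inner projection in $G$ does not change $x_{N(j)}$. The quantity $x_j-\partial_j\Phi(\mathbf 1+x)/L$ vanishes at $0$ and is $1$-Lipschitz in $x_{N(j)}$. It is therefore at most $1/2$ in absolute value, and the outer projection does not change it either. By (2),
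$$|R_j(x)|\le M\|x_{N(j)}\|^2.\tag{6}$$

We now show by induction that $\|\hat x^{(t)}-x^{(t)}\|\le t\varepsilon/T$, which also gives $\|\hat x^{(t)}\|\le2T$. If $j\notin W_t$, then $j\notin S$ and every coordinate of $\hat x^{(t)}$ in $N(j)$ is at most $\eta$ in absolute value. Thus $\|\hat x^{(t)}_{N(j)}\|\le K\eta\le1/2$. Each good belongs to at most $K^2$ neighborhoods, so (6) gives
$$\sum_{j\notin W_t}R_j(\hat x^{(t)})^2\le M^2K^2\eta^2\sum_j\|\hat x^{(t)}_{N(j)}\|^2\le M^2K^4\eta^2(2T)^2=\Big(\frac{\varepsilon}{2T}\Big)^2 .$$
Adding the error allowed on $W_t$, we obtain $\|\hat x^{(t+1)}-G(\hat x^{(t)})\|\le\varepsilon/T$. Nonexpansiveness of $G$ completes the induction.

At $t=T$, we get $\|\hat x^{(T)}-x^*\|\le2\varepsilon$. Finally, $\|r^{(t)}\|\le\|\hat x^{(t+1)}\|+\|J\hat x^{(t)}\|\le4T$. ∎

## D Guarantees for the classical algorithm

*Proof of Lemma 8.* We first express market clearing as a linear system. Its coefficients depend on $p^*$, which is harmless because we only need $w$ to exist.

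*Complements.* For a buyer with $\sigma_i<1$, let $C_i=(1-\sigma_i)B_i(\operatorname{diag}\theta_i-\theta_i\theta_i^\top)$. By (4), this is the Jacobian of the buyer's bids at $\mathbf 1$, and
$$\|b_i^*-b_i-C_ix^*\|_1\le\mathrm{poly}(K)\,\|x^*_{\Gamma(i)}\|^2 .$$
For $\|x^*_{\Gamma(i)}\|\le1/2$, this is Taylor's theorem. Otherwise it holds because the left side is at most $2B_i(1+\|x^*_{\Gamma(i)}\|)$.

Let $C$ be the sum of these matrices and let $E=\operatorname{diag}d$. Column $j$ of $C_i$ has $\ell_1$ norm at most $2b_{ij}$, and $0\preceq C_i\preceq(1-\sigma)\operatorname{diag}b_i$. Hence
$$0\preceq C\preceq(1-\sigma)E,\qquad \|Cu\|_1\le2\|Eu\|_1\ \text{ for all }u.\tag{7}$$

*Substitutes.* Summing over all other buyers, define
$$\phi_{jk}=\sum_iB_i(\theta_{ij}\theta^*_{ik}-\theta_{ik}\theta^*_{ij}).$$
This is antisymmetric, and $\sum_k\phi_{jk}$ is the decrease in these buyers' spending on $j$. Moreover, $p_j^*>p_k^*$ implies $\phi_{jk}\ge0$. For a CES buyer, this follows from $1-\sigma_i\le0$. For a linear buyer, $\theta_{ik}\theta_{ij}^*>0$ would give $v_{ik}=1$ and $v_{ij}/p_j^*\ge1/p_k^*$, which is impossible.

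Market clearing now reads
$$d_jx_j^*+\sum_k\phi_{jk}-(Cx^*)_j=y_j,$$
where $y_j$ is $z_jp_j^*$ plus the Taylor remainders. Thus $\|y\|_1\le\mathrm{poly}(K/\sigma)$.

*Merging equal prices.* Let the columns of $P$ be the indicator vectors of the level sets of $x^*$, and write $x^*=P\tilde x$. Put $\tilde E=P^\top EP$, $\tilde C=P^\top CP$ and $\tilde y=P^\top y$. The matrix $\tilde E$ is diagonal, (7) holds for $\tilde C$ and $\tilde E$, and $\|\tilde y\|_1\le\|y\|_1$.

Sum the clearing equations over each level set. The terms $\phi_{jk}$ within a set cancel. Their total between two sets is a nonnegative multiple of the price difference. Hence, for some graph Laplacian $\mathcal L$ with nonnegative weights,
$$(Q-\tilde C)\tilde x=\tilde y,\qquad Q=\tilde E+\mathcal L .$$
Since $\langle\operatorname{sgn}u,\mathcal Lu\rangle\ge0$, we have $\|\tilde Eu\|_1\le\|Qu\|_1$ for all $u$. The matrix $A=Q^{-1}\tilde C$ therefore satisfies
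$$\|\tilde EAu\|_1\le2\|\tilde Eu\|_1,\qquad \|\tilde E(I-A)\tilde x\|_1\le\|y\|_1.\tag{8}$$
It is self-adjoint for the inner product defined by $Q$, with spectrum in $[0,1-\sigma]$. We also have $\sigma\,\tilde x^\top Q\tilde x\le\langle x^*,y\rangle\le D\|y\|_1$.

*Chebyshev approximation.* Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and define
$$\pi(a)=\mathcal T_k\Big(\frac{2a}{1-\sigma}-1\Big)\Big/\mathcal T_k\Big(\frac{1+\sigma}{1-\sigma}\Big).$$
Then $\pi(1)=1$ and $|\pi|\le2e^{-2k\sqrt\sigma}$ on $[0,1-\sigma]$. The absolute values of the coefficients of $\pi$ sum to at most $15^k$.

Set $w=P(I-\pi(A))\tilde x$. Since $d_j\ge1/K$ and $\tilde E\preceq Q$,
$$\|x^*-w\|^2\le4Ke^{-4k\sqrt\sigma}\,\tilde x^\top Q\tilde x .$$
This is at most $\xi^2$ for some $k=\mathcal O(\sigma^{-1/2}\log(K/\sigma\xi))$. The coefficients of the polynomial $(1-\pi(a))/(1-a)$ are partial sums of those of $1-\pi$, so they are at most $1+15^k$ in absolute value. By (8), $\|w\|_1\le K\,2^{\mathcal O(k)}\|y\|_1$, as required. ∎

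We next smooth the linear buyers. Let $\Phi^\circ$ be the dual objective after each linear buyer is replaced by a Cobb-Douglas buyer with the same reference bids. That market is a smooth $(K,\sigma)$-market. For $\nu\in[0,1]$, define
$$\Phi_\nu(p)=\Phi^\circ(p)+\sum_{i\text{ linear}}B_i\Psi_{i,\nu}(\log p),$$
$$\Psi_{i,\nu}(y)=\max_\vartheta\big\{\langle\vartheta,\log v_i\rangle+\langle\theta_i-\vartheta,y\rangle-\nu\|\vartheta-\theta_i\|^2\big\},$$
where $\vartheta$ ranges over probability vectors on $\Gamma(i)$. Then $\Phi^\circ\le\Phi_\nu\le\Phi_0=\Phi$, with equality at $\mathbf 1$. Each $\Psi_{i,\nu}$ vanishes when all prices in $\Gamma(i)$ equal $1$, so
$$\Phi(p)\le\Phi_\nu(p)+2\nu K^3\,|\{j:p_j\ne1\}|.\tag{9}$$

The total term of a linear buyer in $\Phi_\nu$ is a maximum of convex functions of $p$, so $\Phi_\nu$ is convex. For $\nu>0$, the maximizer $\vartheta$ is the projection of $\theta_i+(\log v_i-\log p)/(2\nu)$ onto the simplex. The buyer contributes $-B_i\vartheta_j/p_j$ to $\partial_j\Phi_\nu$. Hence $\nabla\Phi_\nu(\mathbf 1)=-z$, and $\nabla\Phi_\nu$ is $L_\nu$-Lipschitz on $\mathcal X$ for some $L_\nu\ge L$ with $L_\nu=\mathcal O(L/\nu)$.

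**Lemma 13** (Rounding small changes). *Let $\xi\le1\le\Lambda$. Suppose that $p\in\mathcal X$, $\|p-\mathbf 1\|\le2D$, and $p-\mathbf 1$ is within distance $\xi$ of a vector $w$ with $\|w\|_1\le\Lambda$. Put $\kappa=\xi^2/(K^4\Lambda)$ and define $u$ by*
$$\log u_j=\operatorname{sgn}(\log p_j)\,(|\log p_j|-\kappa)_+ .$$
*Then $u\in\mathcal X$, $\|u-\mathbf 1\|\le2D$, at most $16D^2/\kappa^2$ entries of $u$ differ from $1$, and $\Phi_\nu(u)\le\Phi_\nu(p)+6LD\xi$ for every $\nu\in[0,1]$.*

*Proof.* Each $u_j$ lies between $1$ and $p_j$, and $u_j\ne1$ implies $|p_j-1|\ge\kappa/2$. This proves the first three claims.

Since $|u_j-p_j|\le\min(|p_j-1|,K^4\kappa)$, we have $\|u-p\|\le\xi+\sqrt{K^4\kappa\Lambda}=2\xi$. On the segment from $p$ to $u$, $\|\nabla\Phi^\circ\|\le\|z\|+2LD\le3LD$. Thus $\Phi^\circ(u)\le\Phi^\circ(p)+6LD\xi$.

It remains to show that $\Psi_{i,\nu}(\log u)\le\Psi_{i,\nu}(\log p)$. Take a maximizer $\vartheta$ at $\log u$. It arises from $\theta_i$ by transfers of mass from goods $j$ with $\theta_{ij}>\vartheta_j$ to goods $k$ with $\theta_{ik}<\vartheta_k$. Each such $j$ has $v_{ij}=1$. Undoing a transfer with $u_j\le u_k$ therefore does not decrease the linear terms, and it does not increase $\|\vartheta-\theta_i\|$.

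We may thus assume that $u_j>u_k$ for every transfer. The rounding map is monotone and $1$-Lipschitz in logarithmic prices, so $\log p_j-\log p_k\ge\log u_j-\log u_k$ for these pairs. The same $\vartheta$ has at least as large a value at $\log p$. ∎

*Proof of Theorem 7.* Let $\gamma=\mu\varepsilon^2$ and $\xi=\gamma/(30LD)$, so that each use of Lemma 13 loses at most $\gamma/5$. Call a quantity *moderate* if it is $(K/\sigma\varepsilon)^{\mathcal O(1/\sqrt\sigma)}$.

Take $w$ from Lemma 8. Then $\bar p-\mathbf 1=\Pi x^*$ is within $\xi$ of $\Pi w$, whose $\ell_1$ norm is moderate. Lemma 13 with $\nu=0$ and Lemma 2(c) give $\bar u\in\mathcal X$ with
$$\Phi(\bar u)\le\Phi(p^*)+\tfrac25\gamma,\qquad\|\bar u-\mathbf 1\|\le2D,\qquad\|\bar u-\mathbf 1\|_1\le\Lambda_1,$$
where $\Lambda_1\ge1$ is moderate and depends only on $K,\sigma,\varepsilon$.

We choose the remaining parameters in the following order.

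1. Set $\lambda=\gamma/(10\Lambda_1)$.
2. Let $\Sigma$ be the support bound of Lemma 13 for $\Lambda=\mu D^2/\lambda$.
3. Set $\nu=\gamma/(10K^3\Sigma)$ and $T'=\lceil20L_\nu D^2/\gamma\rceil$.

All of $1/\lambda$, $\Sigma$, $1/\nu$ and $T'$ are moderate. The algorithm runs $T'$ steps of the iteration in Lemma 4 with $h=\Phi_\nu$, and rounds the result by Lemma 13.

*Correctness.* By monotonicity, every iterate satisfies
$$\Phi^\circ(p^{(t)})+\lambda\|p^{(t)}-\mathbf 1\|_1\le\Phi^\circ(\mathbf 1).$$
Lemma 2(a) and (b), applied to $\Phi^\circ$, give $\|p^{(t)}-\mathbf 1\|\le2D$ and $\|p^{(t)}-\mathbf 1\|_1\le\mu D^2/\lambda$. Lemma 13 therefore applies to the last iterate.

Comparing with $\bar u$ in Lemma 4 gives $\Phi_\nu(p^{(T')})\le\Phi(p^*)+\frac35\gamma$. Rounding and (9) each add at most $\gamma/5$. The output $u$ thus has $\Phi(u)\le\Phi(p^*)+\gamma$, and $\|u-p^*\|\le\varepsilon$ by Lemma 2(a).

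*Runtime.* The gradient at $p^{(t)}$ is supported on $S$ and the neighborhoods of goods with $p_j^{(t)}\ne1$. Its norm is at most $\|z\|+2L_\nu D\le3L_\nu D$. The update is coordinatewise, and a price equal to $1$ moves only if its partial derivative exceeds $\lambda$ in absolute value. Each step therefore adds at most $(3L_\nu D/\lambda)^2$ changed prices. All supports, and hence the total cost, are moderate. ∎

## E Analysis of the circuit markets

*Proof of Lemma 9.* Let $\Phi$ and $H$ refer to the unrectified market. Its reference demand at layer $t$ is $d_t$, where $d_0=6$, $d_T=3$, and $d_t=9$ otherwise. By (1), $3\sigma I\preceq H\preceq9I$. Let $\mathcal C=\mathbb R^m$ in the unrectified case, and
$$\mathcal C=\{x:x_{(t_0,a,+)}\ge x_{(t_0,a,-)}\text{ for all }a\}$$
in the rectified case. Let $x^\circ$ minimize $\frac12x^\top Hx-\langle z,x\rangle$ over $\mathcal C$.

*Step 1: the equilibrium is close to $x^\circ$.* In either market, Lemma 2(b) gives $\|x^*\|=\mathcal O(\delta/\sigma)$, uniformly for $\beta\le1$. When $\delta/\sigma$ is below a small constant, (2) gives
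$$\|\nabla\Phi(p^*)+z-Hx^*\|=\mathcal O(\delta^2/\sigma^2),\qquad\|\nabla\Phi(p^*)\|\le c_1\delta/\sigma,$$
for an absolute constant $c_1$. Set $\beta=2c_1\delta/\sigma$.

In the unrectified market, $\nabla\Phi(p^*)=0$. In the rectified market, $\nabla\Phi(p^*)$ equals the demand of the linear buyers minus the added supply. If $(t_0,a,+)$ were cheaper than $(t_0,a,-)$, the linear buyer would buy none of the latter. That entry of the gradient would be $-\beta$, contradicting the norm bound. Hence $x^*\in\mathcal C$.

Let $\kappa_a\ge0$ be the amount of $(t_0,a,+)$ that this buyer purchases. It is positive only if the two prices agree. The two gradient entries are then $\kappa_a$ and $-\kappa_a+\beta(1/p^*_{(t_0,a,-)}-1)$. Therefore
$$Hx^*-z-\chi=\sum_a\kappa_a\big(|t_0,a,+\rangle-|t_0,a,-\rangle\big)$$
for some $\chi$ with $\|\chi\|=\mathcal O(\delta^2/\sigma^2)$. In the unrectified case, the same holds with right side zero.

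These are the optimality conditions for minimizing $\frac12x^\top Hx-\langle z+\chi,x\rangle$ over $\mathcal C$. By strong convexity,
$$\|x^*-x^\circ\|\le\frac{\|\chi\|}{3\sigma}=\mathcal O(\delta^2/\sigma^3).\tag{10}$$

*Step 2: solving the quadratic program.* Swapping the signs of all goods and then negating $x$ preserves both the objective and $\mathcal C$. The unique minimizer therefore has the form $x^\circ_{(t,a,\pm)}=\pm y_t(a)$. On such vectors, buyer $i=(t,a,\pm)$ has $B_i=9$ and
$$\sum_jb_{ij}x_j=\pm3\,(y_t-U_ty_{t-1})(a).$$
By (1), the objective is
$$\sigma\sum_{t=0}^Td_t\|y_t\|^2+(1-\sigma)\sum_{t=1}^T\|y_t-U_ty_{t-1}\|^2-2\delta\,y_0(\bar0).$$

Substitute $y_t=U_t\cdots U_1w_t$. The quadratic part becomes $\mathcal M\otimes I$, where $\mathcal M$ is $\sigma\operatorname{diag}(d_t)$ plus $1-\sigma$ times the Laplacian of the path $0,\dots,T$. Let $h$ solve $\mathcal Mh=(1,0,\dots,0)^\top$, and put $g=h_T$. Step 3 shows that $h$ is positive. The unconstrained minimizer is $w_t=\delta h_t|\bar0\rangle$, which gives $x_o^\circ=\delta g\alpha$ in the unrectified case.

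In the rectified case, the constraint is $y_{t_0}\ge0$. Minimizing over all other layers leaves, up to an additive constant, a positive multiple of
$$\|y_{t_0}-\delta h_{t_0}U_{t_0}\cdots U_1|\bar0\rangle\|^2 .$$
Hence $y_{t_0}=\delta h_{t_0}(U_{t_0}\cdots U_1|\bar0\rangle)_+$. The stationarity equations for $t>t_0$ have the unique solution $w_t=(h_t/h_{t_0})w_{t_0}$. Again $x_o^\circ=\delta g\alpha$.

*Step 3: bounding $g$.* Let $\Delta_t=h_{t-1}-h_t$ and $\Delta_{T+1}=0$. For $1\le t\le T$, row $t$ of the system reads
$$\Delta_t=\Delta_{t+1}+\frac{\sigma d_t}{1-\sigma}h_t .$$
Thus all $h_t$ have the sign of $h_T$. Summing all rows gives $\sigma\sum_td_th_t=1$, so they are positive.

Let $\rho=6\sqrt\sigma\le1$, so that $\sigma d_t/(1-\sigma)\le\rho^2/2$. Backward induction shows that $\Delta_t\le\rho h_t$. Indeed, $\Delta_{t+1}\le\rho h_{t+1}$ implies $\Delta_{t+1}\le\frac{\rho}{1+\rho}h_t$, and $\frac\rho{1+\rho}+\frac{\rho^2}2\le\rho$. Hence $h_t\le e^{\rho T}g$ for all $t$. Since $\sum_td_t=9T$ and $9\sigma T\le\frac32T\sqrt\sigma\le e^{T\sqrt\sigma}$,
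$$1\le9\sigma T\,e^{6T\sqrt\sigma}g\le e^{7T\sqrt\sigma}g .$$

Finally, let $\delta$ be the largest power of two not exceeding $c_2\zeta\sigma^3e^{-7T\sqrt\sigma}$, for a sufficiently small absolute constant $c_2$. Then $\beta\le1$, Step 1 applies, and the error in (10) is at most $\zeta\delta g$. An estimate of $p_o^*$ to error $\zeta\delta g$ therefore determines $\alpha$ to error $2\zeta$, and $\zeta\delta g\ge\frac12c_2\zeta^2\sigma^3e^{-14T\sqrt\sigma}$. ∎
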